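# A short proof of the fixed-point semantics of relational concept analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relational concept analysis (RCA) builds concept lattices whose attributes refer to one another's concepts. When the data are circular, several families of lattices may be acceptable. For finite data, Euzenat showed that these families are the common fixed points of an expansion and a contraction function, that RCA computes the least of them and a dual procedure the greatest, and that they form a complete lattice. We give a short, self-contained proof of this theorem under the same assumptions. A family is encoded by its set $A$ of relational attributes. Expansion and contraction then become $A\cup S(A)$ and $A\cap S(A)$ for a single monotone function $S$, whose fixed points are the acceptable families. One iteration argument provides the least element, the greatest element, the joins and the meets. A four-object example shows that the expression 'complete sublattice' in the original statement has to be read as 'complete lattice for the inherited order': acceptability need not be preserved by the join or the meet of the surrounding space.

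**Keywords:** Formal concept analysis – relational concept analysis – fixed-point semantics – monotone function – circular dependency

## 1 Introduction

Formal concept analysis (FCA) turns a table of objects and Boolean attributes into a lattice of concepts [Ganter & Wille, 1999]. Relational concept analysis (RCA) handles several such tables together with relations between their objects [Rouane-Hacene et al., 2013a]. Once a concept of schools has been found, for instance, 'works for one of these schools' becomes an attribute of people. This may create new concepts of people, and these may in turn be used to describe schools. RCA repeats this until nothing changes.

With circular relations, some concepts may justify each other although this process never produces them. Euzenat [2023, 2025] therefore calls a family of lattices *acceptable* if it is built from the initial tables and relational attributes, has every attribute that its concepts give rise to, and mentions no concept that it lacks. His main theorem, for finite data, has four parts:

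- the acceptable families are the common fixed points of an expansion function $EF^*$ and a contraction function $PQ^*$;
- RCA returns the least of them;
- a dual procedure returns the greatest;
- they form a complete lattice for the order between families.

The existing proofs construct four ordered spaces in succession: contexts, lattices, context-lattice pairs and families of pairs. They study the two functions separately, show that each preserves the fixed points of the other, and apply the Knaster–Tarski theorem to the composition of their closures.

Here the two functions are derived from a single one. Given a set $A$ of relational attributes, let $S(A)$ be the set of those relational attributes which refer to a concept of the family determined by $A$. Then $S$ is monotone and
$$EF^*(A)=A\cup S(A),\qquad PQ^*(A)=A\cap S(A).$$
Acceptability is thus the equation $S(A)=A$. The rest of the theorem (Theorem 1) is obtained by iterating $S$ from the empty set, from the full set, from a union and from an intersection. The proof needs neither the intermediate spaces nor the composed closures, and it invokes no fixed-point theorem.

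We first recall the definitions and discuss related work (Section 2), and give an example (Section 3). We then introduce $S$ and its three properties (Section 4). Finally, we prove the theorem and recover the accompanying results on the structure of acceptable families (Section 5). The whole proof of the theorem consists of Sections 4 and 5.1.

## 2 Preliminaries and related work

The definitions are those of [Euzenat, 2023], in lighter notation. As in that report, all structures are finite.

### 2.1 Basics of formal concept analysis

A *context* $K=\langle G,M,I\rangle$ consists of a set $G$ of objects, a set $M$ of attributes and a relation $I\subseteq G\times M$. The *column* of an attribute is the set of objects having it. For $Y\subseteq M$, let $Y^\downarrow$ be the intersection of the columns of the attributes in $Y$, with $\varnothing^\downarrow=G$. For $c\subseteq G$, let $c^\uparrow$ be the set of attributes whose column includes $c$.

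A *concept* is a pair $\langle c,Y\rangle$ with $c=Y^\downarrow$ and $Y=c^\uparrow$. Its *extent* is $c$ and its *intent* is $Y$. Ordered by inclusion of extents, the concepts form the lattice $\mathrm{FCA}(K)$. Since $Y^{\downarrow\uparrow\downarrow}=Y^\downarrow$, the extents of $K$ are exactly the sets $Y^\downarrow$ for $Y\subseteq M$. A concept is named by its extent.

### 2.2 Relational scaling

The input of RCA consists of a family of contexts $K^0_x=\langle G_x,M^0_x,I^0_x\rangle$ indexed by $x\in X$, a set $R$ of relations $r\subseteq G_x\times G_z$ with $x,z\in X$, and a set $\Omega$ of scaling operations.

An operation $\varsigma\in\Omega$, a relation $r\subseteq G_x\times G_z$ in $R$ and a set $c\subseteq G_z$ give a *relational attribute* $\varsigma(r,c)$ for the context of index $x$. We say that this attribute *refers to* $\langle z,c\rangle$. Its column is a subset of $G_x$ determined by $\varsigma$, $r$ and $c$. For instance, $g$ has $\exists r.c$ if $r(g)\cap c\neq\varnothing$, and $g$ has $\forall r.c$ if $r(g)\subseteq c$. Cardinality bounds are counted as part of $\varsigma$. The unqualified attribute $\exists r$ is taken to refer to $\langle z,G_z\rangle$, the set $G_z$ being always an extent.

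Attributes are symbols, so distinct attributes may have the same column. We denote by $D$ the finite set of all relational attributes, for all contexts together. The proof uses only that each element of $D$ has a fixed context, a fixed column and a fixed pair to which it refers.

### 2.3 Acceptable solutions and the RCA procedures

For $A\subseteq D$, let $K_x(A)$ be the context $K^0_x$ extended with those attributes of $A$ which are meant for it. The space $\mathcal O$ of *well-formed* families consists of the families of context-lattice pairs
$$O(A)=\{\langle K_x(A),\mathrm{FCA}(K_x(A))\rangle\}_{x\in X},\qquad A\subseteq D.$$
One writes $O\preceq O'$ if two conditions hold at each index. First, the context in $O'$ extends the context in $O$. Second, some order-preserving map from the lattice in $O$ to the lattice in $O'$ keeps each extent and keeps or enlarges each intent.

An attribute referring to $\langle z,c\rangle$ is *supported* by $O(A)$ if $c$ is an extent of $K_z(A)$. The attribute itself need not be in $A$.

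**Definition 1 (Acceptable solution).** A well-formed family is *saturated* if it contains every relational attribute that it supports. It is *self-supported* if it supports every relational attribute that it contains. It is an *acceptable solution* if it is both.

**Definition 2 (Expansion and contraction).** The function $EF^*:\mathcal O\to\mathcal O$ adds to the contexts of a family all the relational attributes that the family supports. The function $PQ^*:\mathcal O\to\mathcal O$ removes all those that it does not support. Both then recompute the lattices.

The classical procedure $\underline{\mathrm{RCA}}$ iterates $EF^*$ from $O(\varnothing)$. The dual procedure $\overline{\mathrm{RCA}}$ iterates $PQ^*$ from $O(D)$. Each stops at the first fixed point and returns its lattices. More generally, $EF^{*\infty}(O)$ and $PQ^{*\infty}(O)$ denote the fixed points reached by iteration from $O$. We write $\mathrm{fp}$, $\mathrm{lfp}$ and $\mathrm{gfp}$ for the set of fixed points of a function, its least element and its greatest element.

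### 2.4 Related work

Rouane-Hacene et al. [2013a, 2013b] established that RCA terminates, that its contexts grow along the process, and that its concepts are grounded in the data. The fixed-point semantics was introduced for one context without attributes in [Euzenat, 2021] and extended to full RCA in [Euzenat, 2023]. The article [Euzenat, 2025] gives the most direct earlier proof of which we are aware. It also works with two separate functions and their closures. Theorem 1 and the conclusions of Proposition 4 are due to Euzenat. We also take from him the naming of concepts by extents and the observation that families can be compared through their attributes alone.

The function $S$ rebuilds the contexts from the initial ones instead of accumulating attributes. Such a step is used as an algorithm in the variant of RCA based on AOC-posets, where it may fail to converge [Dolques et al., 2026].

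Our use of $S$ is modelled on logic programming. There, the models of a program are the interpretations $J$ with $T(J)\subseteq J$, where $T$ is the immediate consequence operator [van Emden & Kowalski, 1976]. The supported models are those with $T(J)=J$ [Apt et al., 1988]. The iteration argument below is the standard finite case of the theorem of Tarski [1955], in the constructive form of Cousot and Cousot [1979]. The contribution of this report is to reduce the whole RCA theorem to that argument.

## 3 Example

The following example has several acceptable solutions and separates the two conditions of Definition 1.

**Example 1 (Acceptable and non-acceptable families).** Take a single context with objects $G=\{0,1,2,3\}$ and no attributes, $\Omega=\{\exists\}$, and the single relation
$$r=\{\langle 1,1\rangle,\langle 2,2\rangle,\langle 3,3\rangle,\langle 0,1\rangle,\langle 0,2\rangle,\langle 0,3\rangle\}.$$
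The column of $\exists r.c$ is empty if $c\subseteq\{0\}$, and is $c\cup\{0\}$ otherwise. Intersecting columns gives the table below, in which $01$ stands for $\{0,1\}$, and so on.

| Attribute set $A$ | Sets $c$ with $\exists r.c\in A$ | Extents of $K(A)$ | Status of $O(A)$ |
|---|---|---|---|
| $A_0$ | $G$ | $G$ | acceptable |
| $A_1$ | $G,\ 01$ | $G,\ 01$ | acceptable |
| $A_2$ | $G,\ 02$ | $G,\ 02$ | acceptable |
| $A_{12}$ | $G,\ 01,\ 02,\ 0,\ \varnothing$ | $G,\ 01,\ 02,\ 0,\ \varnothing$ | acceptable |
| $A_{13}$ | $G,\ 01,\ 03,\ 0,\ \varnothing$ | $G,\ 01,\ 03,\ 0,\ \varnothing$ | acceptable |
| $A_1\cup A_2$ | $G,\ 01,\ 02$ | $G,\ 01,\ 02,\ 0$ | not saturated |
| $A_{12}\cap A_{13}$ | $G,\ 01,\ 0,\ \varnothing$ | $G,\ 01,\ \varnothing$ | not self-supported |

Here $\underline{\mathrm{RCA}}$ stops at $O(A_0)$.

A row is acceptable exactly when its second and third entries agree. The function which leads from the second entry to the third is the subject of the next section.

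## 4 The support function $S$

**Definition 3 (Support function).** The function $S:2^D\to 2^D$ is defined by
$$S(A)=\{m\in D\mid m\text{ is supported by }O(A)\}.$$

The only fact needed about concept lattices is that adding attributes destroys no extent.

**Property 1 (Monotony).** *Let $A,B\subseteq D$. If $A\subseteq B$, then $S(A)\subseteq S(B)$. Moreover, $A\subseteq B$ if and only if $O(A)\preceq O(B)$.*

*Proof.* Let $A\subseteq B$. An extent of $K_x(A)$ is an intersection of columns of $K_x(A)$. These are also columns of $K_x(B)$, so it is an extent of $K_x(B)$. Hence $S(A)\subseteq S(B)$.

Sending each concept of $K_x(A)$ to the concept of $K_x(B)$ with the same extent preserves the order and can only enlarge intents. So $O(A)\preceq O(B)$. Conversely, $O(A)\preceq O(B)$ requires $A\subseteq B$ by definition. ∎

From now on, we identify $O(A)$ with $A$, and thus $\langle\mathcal O,\preceq\rangle$ with $\langle 2^D,\subseteq\rangle$.

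**Property 2 (Reformulation through $S$).** *For all $A\subseteq D$, $EF^*(A)=A\cup S(A)$ and $PQ^*(A)=A\cap S(A)$. Moreover,*
$$\begin{aligned}
A\text{ is saturated}&\iff S(A)\subseteq A\iff A\in\mathrm{fp}(EF^*),\\
A\text{ is self-supported}&\iff A\subseteq S(A)\iff A\in\mathrm{fp}(PQ^*).
\end{aligned}$$
*In particular, $A$ is acceptable if and only if $S(A)=A$.*

*Proof.* The two equations restate Definition 2, and the left-hand equivalences restate Definition 1. The right-hand equivalences follow from the equations. ∎

Thus $EF^*$ coincides with $S$ on self-supported sets, and $PQ^*$ coincides with $S$ on saturated sets.

**Property 3 (Iteration).**

*(a) If $A$ is self-supported, then iterating $EF^*$ from $A$ terminates. The result is acceptable and is the least saturated superset of $A$.*

*(b) If $A$ is saturated, then iterating $PQ^*$ from $A$ terminates. The result is acceptable and is the greatest self-supported subset of $A$.*

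*Proof.* (a) From $A\subseteq S(A)$ we get $EF^*(A)=S(A)$ and, by monotony, $S(A)\subseteq S(S(A))$. So $EF^*(A)$ is again self-supported. By induction, the iterates of $EF^*$ are
$$A\subseteq S(A)\subseteq S^2(A)\subseteq\cdots.$$
As $D$ is finite, this chain stops at a fixed point of $S$, that is, at an acceptable set. If $B$ is saturated and $A\subseteq B$, then $S(A)\subseteq S(B)\subseteq B$. By induction, the whole chain lies within $B$.

(b) Reverse every inclusion in the proof of (a), replace $EF^*$ by $PQ^*$, and exchange 'saturated' with 'self-supported'. ∎

## 5 The fixed-point semantics of RCA

We now prove the theorem (§5.1), discuss the word 'sublattice' (§5.2) and describe how the two functions lead from any family to an acceptable one (§5.3).

### 5.1 Least solution, greatest solution and completeness

**Theorem 1 (Fixed-point semantics of RCA [Euzenat, 2023]).** *For any finite input $K^0$, $R$, $\Omega$ as in Section 2.2:*

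1. *The set of acceptable solutions is $\mathrm{fp}(EF^*)\cap\mathrm{fp}(PQ^*)$.*
2. *$\underline{\mathrm{RCA}}$ terminates and returns the lattices of the least acceptable solution, which is $\mathrm{lfp}(EF^*)$.*
3. *$\overline{\mathrm{RCA}}$ terminates and returns the lattices of the greatest acceptable solution, which is $\mathrm{gfp}(PQ^*)$.*
4. *Ordered by $\preceq$, the acceptable solutions form a complete lattice, included in the interval $[\mathrm{lfp}(EF^*),\mathrm{gfp}(PQ^*)]$ of $\mathcal O$. In this lattice, the join and the meet of a set $\mathcal A$ of solutions are $EF^{*\infty}(\bigcup\mathcal A)$ and $PQ^{*\infty}(\bigcap\mathcal A)$, with $\bigcap\varnothing=D$.*

*Proof.* (1) This is part of Property 2.

(2) The set $\varnothing$ is self-supported, since $\varnothing\subseteq S(\varnothing)$. By Property 3(a), $\underline{\mathrm{RCA}}$ stops at an acceptable set which is the least saturated set, that is, $\mathrm{lfp}(EF^*)$. Acceptable sets are saturated, so it is the least of them.

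(3) The set $D$ is saturated, since $S(D)\subseteq D$. By Property 3(b), $\overline{\mathrm{RCA}}$ stops at an acceptable set which is the greatest self-supported set, that is, $\mathrm{gfp}(PQ^*)$. Acceptable sets are self-supported, so it is the greatest of them.

(4) Inclusion in the interval follows from (2) and (3). Let $U=\bigcup\mathcal A$ and $V=\bigcap\mathcal A$. For each $A\in\mathcal A$, monotony gives
$$S(V)\subseteq S(A)=A=S(A)\subseteq S(U).$$
Hence $U\subseteq S(U)$ and $S(V)\subseteq V$. By Property 3, $EF^{*\infty}(U)$ is the least acceptable superset of $U$, and $PQ^{*\infty}(V)$ is the greatest acceptable subset of $V$. These are the join and the meet of $\mathcal A$. ∎

### 5.2 The meaning of 'sublattice'

Proposition 75 of [Euzenat, 2023] calls the set of acceptable solutions a complete sublattice of $\langle\mathcal O,\preceq\rangle$. Its proof shows that this set is a complete lattice for $\preceq$ and justifies the word 'sublattice' by its inclusion in $\mathcal O$. This is what Theorem 1(4) states.

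In lattice theory, a sublattice is usually also required to be closed under the join and meet of the surrounding lattice. In $\mathcal O$, and in each of its intervals, these are the union and intersection of attribute sets. With that meaning, the statement would be false for both operations.

**Example 2 (Union and intersection do not preserve acceptability).** In Example 1, $A_1$ and $A_2$ are acceptable, but $A_1\cup A_2$ is not: it has the extent $\{0\}$ and lacks the attribute $\exists r.\{0\}$. Expansion adds this attribute and then $\exists r.\varnothing$. So the join of $A_1$ and $A_2$ among acceptable solutions is $A_{12}$.

Likewise, $A_{12}$ and $A_{13}$ are acceptable, but $A_{12}\cap A_{13}$ is not: it has the attribute $\exists r.\{0\}$ and lacks the extent $\{0\}$. Their meet among acceptable solutions is obtained by removing this attribute.

### 5.3 The structure of fixed points

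By Theorem 1, there is exactly one acceptable solution if and only if $\mathrm{lfp}(EF^*)=\mathrm{gfp}(PQ^*)$. The other structural results of [Euzenat, 2023, §8.3] concern the composed closures. They were not needed above, but they follow quickly from Property 3.

Write $e=EF^{*\infty}$ and $p=PQ^{*\infty}$, and denote composition by juxtaposition. By Properties 1 and 2, $EF^*$ and $PQ^*$ are monotone. The former only adds attributes and the latter only removes some, so $e$ and $p$ are their $|D|$-th iterates. Hence $e$ and $p$ are defined everywhere and monotone. Moreover, $e(A)$ is a saturated superset of $A$, and $p(A)$ is a self-supported subset of $A$.

**Proposition 4 (Composed closures [Euzenat, 2023]).** *Under the assumptions of Theorem 1, let $A\subseteq D$.*

*(a) The functions $ep$ and $pe$ are monotone and idempotent. The image of each is the set of acceptable solutions.*

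*(b) $ep(A)\subseteq pe(A)$. Both sides equal $p(A)$ if $A$ is saturated, and both equal $e(A)$ if $A$ is self-supported.*

*(c) No acceptable $B$ satisfies $A\subseteq B\subsetneq pe(A)$ or $ep(A)\subsetneq B\subseteq A$.*

*Proof.* (a) Both functions are compositions of monotone functions. Their values are acceptable by Property 3, and they fix every acceptable set.

(b) Since $A\subseteq e(A)$ and $pe(A)$ is acceptable, $ep(A)\subseteq epe(A)=pe(A)$. If $A$ is saturated, then $e(A)=A$ and $p(A)$ is acceptable, so $pe(A)=p(A)=ep(A)$. The other case is dual.

(c) If $A\subseteq B$, then $pe(A)\subseteq pe(B)=B$. If $B\subseteq A$, then $B=ep(B)\subseteq ep(A)$. ∎

## 6 Conclusion

For finite data, the fixed-point semantics of RCA follows from one fact about contexts: adding columns preserves extents. This makes the support function $S$ monotone. Saturation and self-support are the two inclusions of the equation $S(A)=A$, and the two RCA procedures iterate this same function from opposite ends of $2^D$. Started from a union or an intersection of solutions, the iteration yields their join or meet.

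The argument does not address the efficient enumeration of all acceptable solutions. It also does not carry over as it stands to AOC-posets, from which concepts may disappear when attributes are added.

## A Correspondences between propositions

The last column follows the concordance in Appendix A of [Euzenat, 2023].

| This report | [Euzenat, 2023] | [Euzenat, 2025] |
|---|---|---|
| Theorem 1(1) | Proposition 65 | Proposition 28 |
| Theorem 1(2) | Proposition 66 | Proposition 29 |
| Theorem 1(3) | Proposition 67 | Proposition 30 |
| Consequences of Theorem 1(2, 3) | Propositions 68, 72; Property 71 | Propositions 31, 35; Property 34 |
| Theorem 1(4) | Proposition 75 | Proposition 38 |
| First step of the proof of Property 3 | Properties 69, 70 | Properties 32, 33 |
| Proposition 4(a) | Properties 73, 74 | Properties 36, 37 |
| Proposition 4(b) | Properties 76–78 | Properties 39–41 |
| Proposition 4(c) | Proposition 79 | Proposition 42 |
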